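\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\sE}{\mathsf E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Sharp tail asymptotics for the trained output]{Beyond the Gaussian approximation in wide two-layer neural networks: sharp tail asymptotics for the trained output}
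\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the mean-field scaling, the output of a two-layer network of width $N$ trained by stochastic gradient descent has Gaussian fluctuations of size $N^{-1/2}$. Descours, Guillin, Lacour, Michel, Nectoux and Stos computed their covariance from a backward transport equation. We determine the tails of the output at finite width, in relative terms, at all scales from $N^{-1/2}$ up to a fixed distance from the mean-field prediction. The transport equation is replaced by a nonlinear forward--backward system. When the labels have an exponential moment, we compute the Laplace transform up to a factor $1+O(1/N)$, identify the limits of all rescaled cumulants, and prove Cram\'er's theorem up to $c\sqrt N$ standard deviations. When they also have a regular conditional density, we obtain a tail formula with relative error $O(1/N)$ on the whole range. A one-dimensional example shows that the resulting domain of validity of the Gaussian approximation cannot be enlarged.
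\end{abstract}

\maketitle

\section{Introduction}

Two trainings of the same neural network return different predictions, because both the initialization and the data are random. A variance gives the usual size of this difference. To certify that a large error is very unlikely, one needs the tails of its law.

We study this question for regression with the two-layer network
\[
\hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(x,\theta^i),\qquad x\in\X,\quad\theta^i\in\R^d .
\]
The initial weights are sampled from a law $\mu_0$. Each step of training uses a fresh observation $(x_k,y_k)$ of law $\pi$:
\begin{equation}\label{SGD}\tag{SGD}
\theta^i_{k+1}=\theta^i_k+\frac\alpha N\big(y_k-\hat y_{\theta_k}(x_k)\big)\nabla\sigma_*(x_k,\theta_k^i)+\frac{\varepsilon^i_k}{N^\beta}.
\end{equation}
Here $\alpha>0$, the $\varepsilon_k^i$ are standard Gaussian vectors, and $\beta\in(1/2,\infty]$. The value $\beta=\infty$ means that no noise is added. The empirical measure $\mu^N_t=N^{-1}\sum_i\delta_{\theta^i_{\lfloor Nt\rfloor}}$ has a deterministic limit $\bar\mu_t$, and for $\beta>3/4$ the process $\sqrt N(\mu^N-\bar\mu)$ converges in law to a process $\eta^*$ \cite{DGMN}. The main theorem of \cite{source} states that $\eta^*$ is centered Gaussian and gives its covariance in terms of a backward transport equation.

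That theorem concerns the limit $N\to\infty$ at a fixed number of standard deviations. Our aim is to describe the law of the output at width $N$, with a small \emph{relative} error, down to exponentially small probabilities. To do so we tilt $\mu_0$ and $\pi$ by exponentials of the solution of the backward equation, and feed the tilted laws back into the mean-field dynamics. This forward--backward system produces a function $\Lambda$ whose derivatives at zero are the limits of the rescaled cumulants of the output. The formula of \cite{source} is the second of these derivatives. The same system, discretized with step $1/N$ and completed by a Riccati recursion, gives the tails up to a factor $1+O(1/N)$ when the labels have a regular density.

For the prediction at a given input, this tells how far Gaussian error bars can be trusted. They give asymptotically exact tail probabilities at $r$ standard deviations when
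\begin{equation}\label{range}
r=o\big(\min(N^{1/6},N^{2\beta-3/2})\big),
\end{equation}
and in general no further. Our formulas remain valid up to $r=c\sqrt N$. The training horizon is fixed throughout, and we do not try to optimize $c$.

The proof starts from an exact identity: the trained output is a fixed smooth functional of the empirical measure of all the random inputs, neurons and data together. We integrate these inputs out one at a time. The second derivative of the resulting functionals obeys a Riccati inequality, and the higher derivatives obey linear ones. Hence all cumulants are controlled on a single interval of tilts, although $\sigma_*$ need not be analytic.

\subsection*{Related works}$~$

{\bf Mean-field limit and fluctuations.} Laws of large numbers were proved in \cite{MMN,SSa} and central limit theorems in \cite{SSb,DGMN}. The covariance formula of \cite{source}, which is the work closest to ours, was carried over to nonlinear observables by Descours and Lacour \cite{DL}. Quantitative Gaussian approximations are known for a stochastic PDE model of SGD \cite{GGK} and for interacting diffusions \cite{BS}. They do not control relative errors far in the tails.

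{\bf Rare events in training.} Guillin, Nectoux and Stos \cite{GNS} prove concentration inequalities that are uniform in time, under ridge regularization. Hirsch and Willhalm \cite{HW} prove a large deviation principle for the weight trajectories, and the tilting of both the initialization and the data appears in their rate function. Their principle is global and allows trained output weights, but it determines probabilities only up to a factor $e^{o(N)}$. To our knowledge, neither Cram\'er asymptotics nor exact prefactors were available for \eqref{SGD}.

{\bf Sharp asymptotics.} Our formulas have the form of those of Cram\'er \cite{Cr}, Bahadur and Rao \cite{BR} and Robinson \cite{Ro} for sums. Laplace's method for functionals of empirical measures goes back to Bolthausen \cite{Bo} and, for diffusions, to Ben Arous and Brunaud \cite{BB}. Their prefactor is a determinant, whose role is played here by the Riccati recursion. Our successive integration is a discrete analogue of the Polchinski flow \cite{BBD}. Cumulant bounds for untilted mean-field dynamics were obtained by another method in \cite{Du}. We also use the martingale linearization of Jourdain and Tse \cite{JT}, and the Hoeffding decomposition, a standard tool for Edgeworth expansions of nonlinear statistics \cite{BG}.

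\subsection*{Outline of the paper}
Section~\ref{s:setting} sets up the calculus on measures. Section~\ref{s:network} lists the assumptions and writes the network as a functional of its inputs. Theorem~\ref{main} is stated in Section~\ref{s:main} and proved in Section~\ref{s:proof}. The deterministic analysis of the functional, including its link with the backward equation, is postponed to Section~\ref{s:pde}. Section~\ref{s:example} treats an example.

\section{Functional setting}\label{s:setting}

\subsection{Smooth functionals of measures}
Let $\sE$ be a measurable space with a measurable weight $w\ge1$. Let $\M$ be the Banach space of signed measures with $\|m\|=\la w,|m|\ra<\infty$, and let $\M_+$ be its positive cone. Measurability in $m$ refers to the maps $m\mapsto m(A)$. For a function $H$ on $\sE^j$ we put
\[
\|H\|=\sup\frac{|H(e_1,\dots,e_j)|}{w(e_1)\cdots w(e_j)} .
\]

\begin{definition}
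A functional $\Phi:\M_+\to\R$ belongs to $\cS$ if there are measurable kernels $D^j\Phi:\M_+\times\sE^j\to\R$, with $D^0\Phi=\Phi$ and $\|D^j\Phi\|:=\sup_m\|D^j\Phi(m)\|<\infty$ for $j\ge1$, such that along every segment $m_\tau=m+\tau(m'-m)$ of $\M_+$,
\[
\frac d{d\tau}D^j\Phi(m_\tau)(e_1,\dots,e_j)=\la D^{j+1}\Phi(m_\tau)(e_1,\dots,e_j,\cdot),m'-m\ra .
\]
\end{definition}

The kernels are symmetric, and the chain rule and Taylor's formula hold along segments. Let $X_1,\dots,X_M$ be independent with laws $P_k\in\M_+$. Put $\eta_k=\delta_{X_k}-P_k$ and $n_k=N^{-1}(\sum_{l\le M}P_l+\sum_{l\le k}\eta_l)\in\M_+$. For $\Phi\in\cS$, Taylor's formula gives
\begin{equation}\label{tele}
\Phi(n_k)-\Phi(n_0)=\frac1N\sum_{l\le k}\la D\Phi(n_{l-1}),\eta_l\ra+O\Big(\frac{\|D^2\Phi\|}{N^2}\sum_{l\le k}\|\eta_l\|^2\Big),
\end{equation}
and the first sum is a martingale. This remains true if a given set of the $\eta_l$ is replaced by zero.

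\subsection{Three classical tools}
The first is Landau's inequality. On a fixed compact interval, for $0<j<k$,
\begin{equation}\label{landau}
\|f^{(j)}\|_\infty\le C\big(\|f\|_\infty^{1-j/k}\|f^{(k)}\|_\infty^{j/k}+\|f\|_\infty\big).
\end{equation}

The second is the Hoeffding decomposition \cite{ES}. Let $\E_k$ denote integration in $X_k$. A square integrable function $W$ of $X_1,\dots,X_M$ is the sum of the orthogonal components $W_A=\prod_{k\in A}(1-\E_k)\prod_{k\notin A}\E_kW$, $A\subset\{1,\dots,M\}$. Let $\Delta_kW$ be the change in $W$ when $X_k$ is replaced by an independent copy $X'_k$, and let $\Delta_S=\prod_{k\in S}\Delta_k$. By Jensen's inequality,
\begin{equation}\label{hoeff}
\sum_{A\supset S}\|W_A\|_2^2=\Big\|\prod_{k\in S}(1-\E_k)W\Big\|_2^2\le\|\Delta_SW\|_2^2 .
\end{equation}

The third is due to Selberg \cite{Va}. For every bounded interval $J$ and every $v_*>0$, there are continuous integrable functions $S^-\le\mathbf 1_J\le S^+$ such that $\int|S^\pm-\mathbf 1_J|\le2\pi/v_*$ and $\int e^{ivt}S^\pm(t)\,dt=0$ for $|v|\ge v_*$.

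\section{The network as a functional of its inputs}\label{s:network}

\subsection{Assumptions}
We use the following conditions.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item The function $\sigma_*:\X\times\R^d\to\R$ is measurable, and smooth in $\theta$. It is bounded on $\X\times\R^d$, and so is each of its derivatives in $\theta$.
\item The variables $\theta_0^i\sim\mu_0$, $(x_k,y_k)\sim\pi$ and $\varepsilon^i_k\sim\mathcal N(0,I_d)$ are mutually independent. The law $\mu_0$ is arbitrary.
\item $\E_\pi e^{\kappa|y|}<\infty$ for some $\kappa>0$.
\item $\pi(dx,dy)=\pi_\X(dx)q(x,y)\,dy$, where $\pi_\X$ is the law of $x$, each $q(x,\cdot)$ is absolutely continuous, and $\iint e^{\kappa|y|}|\partial_yq|\,dy\,d\pi_\X<\infty$.
\end{enumerate}
Conditions (A1) and (A2) are in force everywhere. Condition (A3) cannot be dropped (Section~\ref{s:example}), and (A4) is used only for the most precise tail formula.

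Fix $T>0$, times $t_1,\dots,t_n\in[0,T]$, functions $\varphi_1,\dots,\varphi_n\in\C_b^\infty(\R^d)$ and $g\in\C^\infty(\R^n)$. Our observable is
\[
F_N=g\big(\la\varphi_1,\mu^N_{t_1}\ra,\dots,\la\varphi_n,\mu^N_{t_n}\ra\big).
\]
The prediction at $x$ is the case $n=1$, $g(t)=t$, $\varphi_1=\sigma_*(x,\cdot)$. Constants may depend on all these data. They never depend on $N$ or on the parameters $\lambda$ and $r$ below.

\subsection{The input--output functional}
Let $\Xi$ be the space of c\`adl\`ag paths $[0,T]\to\R^d$, with the $\sigma$-field of the coordinates. We identify $\R^d$ with the constant paths. Let $\sE$ be the disjoint union of $\Xi$ and $(0,T]\times\X\times\R$, with $w=1$ on the first part and $w=(1+y^2)^{1/2}$ on the second. Let $\sE_0\subset\sE$ be obtained by discarding the nonconstant paths. A measure $m\in\M$ is a pair $(\rho,\varpi)$, and we attach to it the equation
\begin{equation}\label{flow}
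\begin{aligned}
\Theta_t(\xi)&=\xi_t+\alpha\int_{\{s\le t\}}\big(y-\hat y_{s-}(x)\big)\nabla\sigma_*(x,\Theta_{s-}(\xi))\,\varpi(ds,dx,dy),\\
\hat y_s(x)&=\la\sigma_*(x,\cdot),\mu_s\ra,\qquad \mu_s=\rho\circ\Theta_s^{-1}.
\end{aligned}
\end{equation}
We then set $\Psi(m)=g(\la\varphi_1,\mu_{t_1}\ra,\dots,\la\varphi_n,\mu_{t_n}\ra)$.

The network has $M=N+\lfloor NT\rfloor$ independent inputs $X_1,\dots,X_M\in\sE$, whose laws we call $P_k$. The first $N$ are the paths $\xi^i_t=\theta_0^i+N^{-\beta}\sum_{k<\lfloor Nt\rfloor}\varepsilon^i_k$, with common law $\rho_N$. The others are the points $(s_k,x_k,y_k)$, where $s_k=(k+1)/N\le T$. For $m^N=N^{-1}\sum_k\delta_{X_k}$, equation \eqref{flow} at $\xi=\xi^i$ is \eqref{SGD}. Therefore
\[
F_N=\Psi(m^N).
\]
The mean of $m^N$ is $p_N=(\rho_N,\ell_N\otimes\pi)$, where $\ell_N=N^{-1}\sum_k\delta_{s_k}$. For $p_\infty=(\mu_0,ds\otimes\pi)$, the curve $\mu_s$ is the mean-field trajectory $\bar\mu_s$. We write $\bar F=\Psi(p_\infty)$.

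\subsection{Its first derivative}
Suppose that $m=(\nu,ds\,\pi_s(dx,dy))$, where $\nu$ is a probability on $\R^d$ and the $\pi_s$ are probabilities with $\sup_s\la w,\pi_s\ra<\infty$. Consider the backward equation
\begin{equation}\label{T}\tag{T}
\begin{aligned}
\partial_sf(s,\theta)+\alpha\E_{\pi_s}\Big[&\big(y-\hat y_s(x)\big)\nabla f(s,\theta)\cdot\nabla\sigma_*(x,\theta)\\
&-\la\nabla f(s)\cdot\nabla\sigma_*(x,\cdot),\mu_s\ra\,\sigma_*(x,\theta)\Big]=0 .
\end{aligned}
\end{equation}
Let $f_i$ be its mild solution on $[0,t_i]$ with $f_i(t_i)=\varphi_i$ (see \eqref{mild}), extended by zero to $s>t_i$. Put
\[
f=\sum_i\partial_ig\cdot f_i,\qquad Q_s[\varphi]=\big(y-\hat y_s(x)\big)\la\nabla\varphi\cdot\nabla\sigma_*(x,\cdot),\mu_s\ra,
\]
where $\partial_ig$ is evaluated at $(\la\varphi_j,\mu_{t_j}\ra)_j$. The next proposition is proved in Section~\ref{s:pde}.

\begin{proposition}\label{psi}
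For every $m\in\M$, equation \eqref{flow} has a unique solution with $\Theta-\xi$ bounded. Moreover, with constants that are uniform for $m$ in bounded sets:
\begin{enumerate}[label=\upshape(\roman*)]
\item $\Psi$ is $\C^\infty$ on $\M$, and its derivatives are given by measurable kernels with $\|D^j\Psi(m)\|\le C_j$.
\item $\xi\mapsto D\Psi(m)(\xi)$ is $\C^2$ for the uniform norm, with derivatives bounded by $C$.
\item If $m$ is carried by $\sE_0$, then $s\mapsto D\Psi(m)(s,x,y)$ has total variation at most $Cw$.
\item If $m=(\nu,ds\,\pi_s)$ is as above, then $D\Psi(m)(\theta)=f(0,\theta)$ and $D\Psi(m)(s,\cdot)=\alpha Q_s[f(s)]$.
\end{enumerate}
\end{proposition}

For $m=p_\infty$, \eqref{T} is the equation of \cite{source}. With this choice of $m$ we define
\begin{equation}\label{V}
V=\Var\big(f(0,\theta_0^1)\big)+V_{\rm data},\qquad V_{\rm data}=\alpha^2\int_0^T\Var_\pi\big(Q_s[f(s)]\big)\,ds .
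\end{equation}
In this notation, \cite[Theorem~3]{source} says that $g(\la\varphi_1,\eta^*_{t_1}\ra,\dots,\la\varphi_n,\eta^*_{t_n}\ra)$ has law $\mathcal N(0,V)$ for every linear $g$.

\subsection{Tilting the inputs}
Assume (A3). A \emph{base} is a measure $p=(\rho,\ell\otimes\pi)$, where $\rho$ is a probability on $\Xi$ and $\ell\ge0$ has mass at most $T$. For a measurable function $h$ on $\sE$ with $\|h\|<\kappa$, put
\begin{gather*}
\mathsf C_p(h)=\log\la e^h,\rho\ra+\int\log\la e^{h(s,\cdot)},\pi\ra\,\ell(ds),\\
p[h]=\Big(\frac{e^h\rho}{\la e^h,\rho\ra},\ \ell(ds)\frac{e^{h(s,\cdot)}\pi}{\la e^{h(s,\cdot)},\pi\ra}\Big).
\end{gather*}
The derivative of $\mathsf C_p$ at $h$ is $\la\cdot,p[h]\ra$. The normalizing constants are bounded below by Jensen's inequality. Hence $h\mapsto p[h]\in\M$ is smooth, and on the ball $\|h\|\le\kappa/2$ it is bounded together with each of its derivatives, uniformly in $p$.

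By Proposition~\ref{psi}(i), there is $\lambda_0>0$ such that, for $|\lambda|\le\lambda_0$, the map $h\mapsto\lambda D\Psi(p[h])$ is a $\frac12$-contraction of this ball. Thus the system
\begin{equation}\label{FB}
h^\lambda=\lambda D\Psi(m^\lambda),\qquad m^\lambda=p[h^\lambda]
\end{equation}
has a unique solution there. By the implicit function theorem it is smooth in $\lambda$, with derivatives bounded uniformly in $p$. Define
\begin{equation}\label{Lambda}
\Lambda_p(\lambda)=\lambda\Psi(m^\lambda)-\la h^\lambda,m^\lambda\ra+\mathsf C_p(h^\lambda).
\end{equation}
System \eqref{FB} says that the right-hand side is stationary in $(m,h)$. Therefore $\Lambda_p(0)=0$, $\Lambda_p'=\Psi(m^\lambda)$ and $\Lambda_p''=\mathsf C_p''(h^\lambda)(D\Psi(m^\lambda),\partial_\lambda h^\lambda)$. With $\psi=D\Psi(p)$ and $\dot m=\partial_\lambda m^\lambda|_{\lambda=0}$, this gives
\begin{equation}\label{ders}
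\begin{aligned}
\Lambda_p''(0)&=\Var_\rho\psi+\int\Var_\pi\psi(s,\cdot)\,\ell(ds),\\
\Lambda_p'''(0)&=\mathsf C_p'''(0)(\psi,\psi,\psi)+3\la D^2\Psi(p),\dot m\otimes\dot m\ra .
\end{aligned}
\end{equation}

\section{Main result}\label{s:main}

Write $\Lambda_N=\Lambda_{p_N}$ and $\Lambda=\Lambda_{p_\infty}$. By Proposition~\ref{psi}(iv), for $p=p_\infty$ system \eqref{FB} consists of the forward equation \eqref{flow} and the backward equation \eqref{T}, coupled through
\[
\nu\propto e^{\lambda f(0,\cdot)}\mu_0,\qquad\pi_s\propto e^{\lambda\alpha Q_s[f(s)]}\pi .
\]
At $\lambda=0$ the coupling disappears and one finds the equations of \cite{source}. For $p=p_N$ the system is still deterministic, but it accounts for the step $1/N$ and for the law of the added noise.

We next define the prefactor. Take $p=p_N$ and let $\tilde P_k\propto e^{h^\lambda}P_k$ be the tilted law of the $k$-th input. Starting from $H_M=\lambda D^2\Psi(m^\lambda)$, solve backward
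\begin{equation}\label{ric}
H_{k-1}(e,e')=H_k(e,e')+\frac1N\Cov_{\tilde P_k}\big(H_k(e,\cdot),H_k(e',\cdot)\big),
\end{equation}
and set
\begin{equation}\label{B}
B_N(\lambda)=\frac1{2N}\sum_{k=1}^M\Big(\int H_k(e,e)\,\tilde P_k(de)-\la H_k,\tilde P_k\otimes\tilde P_k\ra\Big).
\end{equation}
Let $I_N(a)=\sup_{|\lambda|\le\lambda_0}(\lambda a-\Lambda_N(\lambda))$, and define $I$ from $\Lambda$ in the same way. Finally put $b_N=N^{-1}+N^{1-2\beta}$ and
\[
J_j(z)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-zt-t^2/2}\,\mathrm{He}_j(t)\,dt,\qquad \mathrm{He}_0=1,\quad \mathrm{He}_1=t,\quad\mathrm{He}_3=t^3-3t .
\]

\begin{theorem}\label{main}
Assume {\upshape(A1)--(A3)} and $\beta>1/2$. There are $\lambda_0,c>0$ such that the following holds for all large $N$.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=2em]
\item Uniformly for $|\lambda|\le\lambda_0$,
\begin{equation}\label{laplace}
\log\E e^{N\lambda F_N}=N\Lambda_N(\lambda)+B_N(\lambda)+O(N^{-1}),
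\end{equation}
with $B_N(\lambda)=O(|\lambda|)$ and $\Lambda_N(\lambda)=\Lambda(\lambda)+O(|\lambda|b_N)$. For every $j\ge1$, the $j$-th cumulant satisfies $N^{j-1}\cum_j(F_N)\to\Lambda^{(j)}(0)$. Moreover $\Lambda'(0)=\bar F$ and $\Lambda''(0)=V$.
\item Suppose $V>0$. For $0\le\lambda\le\lambda_0$ put $a=\Lambda_N'(\lambda)$, $\varsigma=\Lambda_N''(\lambda)^{1/2}$ and $z=\lambda\varsigma\sqrt N$. Then $\varsigma^2\ge V/2$ and, uniformly in $\lambda$,
\begin{equation}\label{tail}
\P(F_N>a)=e^{-NI_N(a)}J_0(z)\big(1+O(\lambda+N^{-1/2})\big).
\end{equation}
If $\beta>3/4$, then uniformly for $0\le r\le c\sqrt N$, with $a_r=\bar F+r\sqrt{V/N}$,
\begin{equation}\label{cramer}
\frac{\P(F_N>a_r)}{\P(\mathcal N(0,1)>r)}=\exp\Big(\frac{r^2}2-NI(a_r)+O\big((1+r)\sqrt N\,b_N\big)\Big).
\end{equation}
\item Suppose that {\upshape(A4)} holds and $V_{\rm data}>0$. Then, with $a,\varsigma,z$ as in {\upshape(ii)} and uniformly for $0\le\lambda\le\lambda_0$,
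\begin{equation}\label{saddle}
\begin{aligned}
\P(F_N>a)={}&e^{-NI_N(a)+B_N(\lambda)}\big(1+O(N^{-1})\big)\\
&\times\Big[J_0(z)+\frac{B_N'(\lambda)}{\varsigma\sqrt N}J_1(z)+\frac{\Lambda_N'''(\lambda)}{6\varsigma^3\sqrt N}J_3(z)\Big].
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

The levels $a$ fill an interval of length at least $\lambda_0V/2$. The same formulas hold for $\P(F_N\ge a)$, and lower tails are obtained by changing $g$ into $-g$. For $\lambda$ bounded away from zero, \eqref{saddle} reduces to the Bahadur--Rao formula
\[
\P(F_N>a)=\frac{e^{-NI_N(a)+B_N(\lambda)}}{\lambda\sqrt{2\pi N\Lambda_N''(\lambda)}}\big(1+O(N^{-1})\big).
\]
For $\beta\ge1$, the error in \eqref{cramer} is $O((1+r)/\sqrt N)$, as for sums of independent variables. Since
\[
\frac{r^2}2-NI(a_r)=\frac{\Lambda'''(0)\,r^3}{6V^{3/2}\sqrt N}+O\Big(\frac{r^4}N\Big),
\]
the ratio in \eqref{cramer} tends to one in the range \eqref{range}.

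\begin{remark}
All three parts apply to the regression model simulated in \cite{source}, with batch size one. There $x$ is uniform on $[-1,1]$, $y$ is $x^3$ plus Gaussian noise, $\sigma_*(x,\theta)=\tanh(\theta_1x+\theta_2)$ and $\mu_0$ is Gaussian. For the prediction at $x_0$ and time $T$, the continuous function $(s,x)\mapsto\la\nabla f(s)\cdot\nabla\sigma_*(x,\cdot),\bar\mu_s\ra$ is positive at $(T,x_0)$. Hence $V_{\rm data}>0$.
\end{remark}

At the Gaussian scale, our method needs only two moments.

\begin{proposition}\label{clt}
Assume {\upshape(A1)}, {\upshape(A2)}, $\E_\pi y^2<\infty$ and $\beta>3/4$. Then $\sqrt N(F_N-\bar F)$ converges in law to $\mathcal N(0,V)$.
\end{proposition}

With $g$ linear, this recovers \cite[Theorem~3]{source}, where $\mu_0$ has compact support and $y$ has $64\lceil d/2\rceil+96$ moments.

\section{Proof of Theorem~\ref{main}}\label{s:proof}

We decrease $\lambda_0$ finitely many times below, and we always take $N$ large.

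\subsection{A preliminary result}
In this subsection $X_1,\dots,X_M$ are arbitrary independent variables whose laws satisfy $\la e^{\kappa w},P_k\ra\le K_0$, with $M\le K_0N$. We keep the notation $m^N=N^{-1}\sum_k\delta_{X_k}$. Given $\Phi\in\cS$, define
\[
U_M=\Phi,\qquad U_{k-1}(m)=\frac1N\log\int e^{NU_k(m+\delta_e/N)}P_k(de).
\]
Then $NU_0(0)=\log\E e^{N\Phi(m^N)}$. Let $\hat P_{k,m}$ be the probability proportional to $e^{NU_k(m+\delta_e/N)}P_k(de)$.

\begin{proposition}\label{abstract}
There is $\epsilon=\epsilon(\kappa,K_0)>0$ such that the following holds when $\|D\Phi\|\le\epsilon$ and $\|D^2\Phi\|\le\epsilon$.
\begin{enumerate}[label=\upshape(\roman*),leftmargin=2em]
\item $\|D^jU_k\|\le C_j$ for $j\ge1$. If $\Phi=\lambda\Phi_1$ with $\Phi_1\in\cS$ bounded, then $\|\partial_\lambda^iD^jU_k\|\le C_{i,j}$ for $i+j\ge1$, and $|\partial^i_\lambda(U_{k-1}-U_k)|\le C_i/N$ for $i\ge1$.
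\item Suppose that $h=D\Phi(m_*)$, where $m_*=N^{-1}\sum_k\tilde P_k$ and $\tilde P_k$ is the probability proportional to $e^hP_k$. Define $H_k$ and $B$ by \eqref{ric} and \eqref{B}, starting from $H_M=D^2\Phi(m_*)$. Then $\|H_k\|\le2\|D^2\Phi\|$ and
\[
\log\E e^{N\Phi(m^N)}=N\Phi(m_*)-\sum_k\KL(\tilde P_k|P_k)+B+O(N^{-1}).
\]
\end{enumerate}
The constants depend only on $\kappa$, $K_0$ and on bounds for the kernels of $\Phi$ (for the derivatives in $\lambda$, on bounds for $\Phi_1$ and its kernels).
\end{proposition}

\begin{proof}
\emph{Step 1.} Take $\epsilon\le\kappa/4$. Suppose $U_k\in\cS$ and $\|DU_k\|\le\epsilon$. Then $N|U_k(m+\delta_e/N)-U_k(m)|\le\epsilon w(e)$, so $\hat P_{k,m}\le Ce^{\epsilon w}P_k$. Each moment of $w$ under $\hat P_{k,m}$ is thus bounded in terms of $\kappa$ and $K_0$, and we may differentiate under the integral.

Let each of $\partial_1,\dots,\partial_l$ be either $\partial_\lambda$ or the derivative in a direction $\delta_e/w(e)$. Write $\partial_A=\prod_{i\in A}\partial_i$. The formula for the derivatives of a logarithmic Laplace transform reads
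\begin{equation}\label{faa}
\partial_1\cdots\partial_lU_{k-1}(m)=\sum_{\mathfrak p}N^{|\mathfrak p|-1}\cum\big(\partial_AU_k(m+\delta_X/N):A\in\mathfrak p\big).
\end{equation}
The sum runs over the partitions of $\{1,\dots,l\}$, and the joint cumulants are taken for $X\sim\hat P_{k,m}$. By induction, $U_k\in\cS$ and $\|DU_k\|\le\epsilon$ for all $k$. Likewise $|\partial_\lambda U_k|\le\sup|\Phi_1|$.

Put $a_{i,j}(k)=\|\partial_\lambda^iD^jU_k\|$. A cumulant of two or more variables is unchanged when we subtract the constants $\partial_AU_k(m)$. If $A$ contains $i_A$ derivatives in $\lambda$ and $j_A$ in $m$, what remains is bounded by $a_{i_A,j_A+1}(k)w(X)/N$. Therefore
\begin{equation}\label{rec}
a_{i,j}(k-1)\le a_{i,j}(k)+\frac CN\sum_{|\mathfrak p|\ge2}\ \prod_{A\in\mathfrak p}a_{i_A,j_A+1}(k).
\end{equation}
In particular $a_{0,2}(k-1)\le a_{0,2}(k)+Ca_{0,2}(k)^2/N$. If $4CK_0\epsilon\le1$, induction gives $a_{0,2}(k)\le2\|D^2\Phi\|$. The same argument bounds $\|H_k\|$. This is the last restriction on $\epsilon$.

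Order the other pairs with $i+j\ge2$ first by $i+j$ and then by $i$. A factor of total order $i+j$ occurs in \eqref{rec} only when $\mathfrak p$ has two blocks, one of which is a singleton. That factor is $a_{i,j}$ or the earlier $a_{i-1,j+1}$. For $i+j\ge3$, the other factor has order two. For $(1,1)$ and $(2,0)$, the products are $a_{1,1}a_{0,2}$ and $a_{1,1}^2$. So in each case the earlier bounds give
\[
a_{i,j}(k-1)\le(1+C/N)a_{i,j}(k)+C/N,
\]
and Gronwall's lemma applies. The last assertion of (i) now follows from \eqref{faa}.

\medskip\noindent
\emph{Step 2.} We prove (ii) by following the deterministic path $m_k=N^{-1}\sum_{l\le k}\tilde P_l$. Fix $k$ and write $\hat P=\hat P_{k,m_{k-1}}$ and $\eta=\delta_X-\tilde P_k$. Then $m_{k-1}+\delta_X/N=m_k+\eta/N$, and $\hat P\propto e^{\zeta}\tilde P_k$ with
\begin{align*}
\zeta&=N\big(U_k(m_k+\eta/N)-U_k(m_k)\big)-\la h,\eta\ra\\
&=\la DU_k(m_k)-h,\eta\ra+\frac1{2N}\la D^2U_k(m_k),\eta\otimes\eta\ra+O(w^3/N^2).
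\end{align*}
We also have $|\zeta|\le2\epsilon w+C$ and $\tilde P_k\le Ce^{\epsilon w}P_k$. Put $d_k=\|DU_k(m_k)-h\|$. Since $3\epsilon<\kappa$, we get $\la w^j,|\hat P-\tilde P_k|\ra\le C_j(d_k+1/N)$. By \eqref{faa} and Taylor's formula,
\[
DU_{k-1}(m_{k-1})(e)=DU_k(m_k)(e)+\frac1N\la D^2U_k(m_k)(e,\cdot),\hat P-\tilde P_k\ra+O\big(w(e)/N^2\big).
\]
Hence $d_{k-1}\le(1+C/N)d_k+C/N^2$. As $d_M=0$, it follows that $d_k\le C/N$.

Now expand \eqref{faa} with $l=2$ in the same way, using $\la w^j,|\hat P-\tilde P_k|\ra\le C_j/N$. The term with one block is $D^2U_k(m_k)+O(N^{-2})$. The term with two blocks is
\[
\frac1N\Cov_{\tilde P_k}\big(D^2U_k(m_k)(e,\cdot),D^2U_k(m_k)(e',\cdot)\big)+O\big(w(e)w(e')/N^2\big).
\]
So $D^2U_k(m_k)$ solves \eqref{ric} with an error $O(N^{-2})$ per step. By Gronwall's lemma, $\|D^2U_k(m_k)-H_k\|\le C/N$. Finally $|\zeta|\le Cw^2/N$, and therefore
\begin{align*}
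NU_{k-1}(m_{k-1})-NU_k(m_k)+\KL(\tilde P_k|P_k)&=\log\la e^\zeta,\tilde P_k\ra\\
&=\frac1{2N}\E_{\tilde P_k}\la H_k,\eta\otimes\eta\ra+O(N^{-2}).
\end{align*}
Summing over $k$ proves (ii).
\end{proof}

\subsection{The Laplace transform of the observable}
We first compare the bases $p_N$ and $p_\infty$.

\begin{lemma}\label{compare}
If $\E_\pi|y|<\infty$, then $|\Psi(p_N)-\bar F|\le Cb_N$, and $|D\Psi(p_N)-D\Psi(p_\infty)|\le C\sqrt{b_N}\,w$ on $\sE_0$. Under {\upshape(A3)}, $|\Lambda_N(\lambda)-\Lambda(\lambda)|\le C|\lambda|b_N$.
\end{lemma}

\begin{proof}
We use two elementary bounds. If a function $A$ on $\Xi$ has second derivative bounded by one, then $|\la A,\rho_N-\mu_0\ra|\le CN^{1-2\beta}$. Indeed the noise is centered and independent of $\theta_0^i$, and Doob's inequality controls the quadratic term. If a function $A$ on $(0,T]$ has supremum norm and total variation at most one, then $|\la A,\ell_N\ra-\int_0^TA\,ds|\le2/N$.

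Join $p_N$ to $p_\infty$ by two segments of bases $p_\tau=(\rho_\tau,\ell_\tau\otimes\pi)$. The first moves $\rho$. The second moves $\ell$ and is carried by $\sE_0$. Differentiating along them and using Proposition~\ref{psi}(ii) and (iii), we get
\[
|\Psi(p_N+m)-\Psi(p_\infty+m)|\le Cb_N
\]
for every $m$ carried by $\sE_0$ with $\|m\|\le1$. Take $m=0$, and then $m=\sqrt{b_N}\,\delta_e/w(e)$. Taylor's formula gives the first two claims.

The solution $h$ of \eqref{FB} for the base $p_\tau$ is differentiable in $\tau$. By the stationarity of \eqref{Lambda},
\[
\partial_\tau\Lambda_{p_\tau}(\lambda)=\frac{\la e^h,\partial_\tau\rho_\tau\ra}{\la e^h,\rho_\tau\ra}+\int\log\la e^{h(s,\cdot)},\pi\ra\,\partial_\tau\ell_\tau(ds).
\]
The second derivative of $e^h$ in $\xi$ is $O(|\lambda|)$. On the second segment, so are the supremum norm and the variation of $s\mapsto\log\la e^{h(s,\cdot)},\pi\ra$. The last claim follows.
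\end{proof}

The kernels of $\Psi$ are bounded only on bounded sets, so we truncate. By (A3) and Chernoff's bound, we can choose $R_0$ with $\P(\|m^N\|\ge R_0)\le e^{-N}$. We also require $\|p[h]\|<R_0$ for all bases $p$ and all $\|h\|\le\kappa/2$. Let $\chi\in\C_c^\infty(\R)$ equal one on $[0,R_0]$, and put
\[
\Psi_c(m)=\chi(\la w,m\ra)\Psi(m),\qquad G=N\Psi_c(m^N),\qquad K(\lambda)=\log\E e^{\lambda G}.
\]
Then $\Psi_c\in\cS$, and it has the same kernels as $\Psi$ where $\|m\|<R_0$. Let $C_0$ bound $|\Psi_c|$ and $|F_N|$, and take $\lambda_0C_0\le1/8$. Then
\begin{equation}\label{cut}
\P(G\ne NF_N)\le e^{-N},\qquad\log\E e^{N\lambda F_N}=K(\lambda)+O(e^{-N/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}{\upshape(i)}]
Apply Proposition~\ref{abstract} to $\Phi=\lambda\Psi_c$ and $h=h^\lambda$. Since $N\Lambda_N(\lambda)=N\lambda\Psi(m^\lambda)-\sum_k\KL(\tilde P_k|P_k)$, we obtain
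\begin{equation}\label{K}
K=N\Lambda_N+B_N+O(N^{-1}),\qquad|B_N(\lambda)|\le C|\lambda|,\qquad|K^{(j)}|\le C_jN .
\end{equation}
With \eqref{cut}, this proves \eqref{laplace}. By Lemma~\ref{compare} and \eqref{landau}, $\Lambda_N$ and $K/N$ converge to $\Lambda$ with all their derivatives. The cumulants of $F_N$ and $G/N$ differ by $O(e^{-N})$, which gives the limits of the cumulants. Finally, $\Lambda''(0)=V$ by \eqref{ders} and Proposition~\ref{psi}(iv).
\end{proof}

Each derivative of $B_N$ is bounded uniformly in $N$. Indeed, the $j$-th derivative in $\lambda$ of $d\tilde P_k/dP_k$ is at most $C_jw^je^{\kappa w/2}$. Differentiating \eqref{ric} thus gives, by induction on $j$, the inequality $\|\partial_\lambda^jH_{k-1}\|\le(1+C/N)\|\partial_\lambda^jH_k\|+C/N$. We can then apply \eqref{landau} with $k=4$ to $K-N\Lambda_N-B_N$, and obtain
\begin{equation}\label{Kj}
K^{(j)}=N\Lambda_N^{(j)}+B_N^{(j)}+O(N^{j/2-1}),\qquad j=1,2,3 .
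\end{equation}

\subsection{The characteristic function under the tilted law}
From now on $V>0$ and $p=p_N$. We take $\lambda_0$ so small that $\Lambda''$ and $\Lambda_N''$ are at least $V/2$ on $[-\lambda_0,\lambda_0]$. We use two tilted laws for the inputs:
\[
\hat\P=e^{\lambda G-K(\lambda)}\P,\qquad\tilde\P=\tilde P_1\otimes\dots\otimes\tilde P_M .
\]
The next three lemmas estimate $\hat\E e^{iuG}$ at low, intermediate and high frequencies.

\begin{lemma}\label{low}
For every $l\ge3$ and $|u|\le N^{-1/4}$,
\[
\hat\E e^{iuG}=\exp\Big(\sum_{j=1}^l\frac{(iu)^j}{j!}K^{(j)}(\lambda)\Big)+O(N|u|^{l+1}).
\]
\end{lemma}

\begin{proof}
Let $U_k$ be associated with $\lambda\Psi_c$, and put $m^N_k=N^{-1}\sum_{j\le k}\delta_{X_j}$. Under $\hat\P$, the law of $X_k$ given $X_1,\dots,X_{k-1}$ is $\hat P_{k,m^N_{k-1}}$. Write $\hat\E_{k-1}$ for the corresponding conditional expectation. Define
\[
Z_k=\exp\Big(N\sum_{j=1}^l\frac{(iu)^j}{j!}\partial_\lambda^jU_k(m^N_k)\Big).
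\]
Then $Z_M=e^{iuG}$, and $Z_0$ is the exponential in the statement. The function $NU_k$ is a logarithmic Laplace transform in $\lambda$, so $\partial^2_\lambda U_k\ge0$. The terms with $j$ odd are imaginary. Hence $|Z_k|\le e^{CNu^4}\le C$.

Put $\varrho(\lambda)=N(U_k(m_k^N)-U_{k-1}(m^N_{k-1}))$. By Proposition~\ref{abstract}(i), $|\varrho^{(j)}|\le C_jw(X_k)$ for $j\ge1$. By the definition of $U_{k-1}$, we have $\hat\E_{k-1}e^{\varrho(\lambda+t)-\varrho(\lambda)}=1$ for small real $t$. Therefore the function
\[
t\longmapsto\hat\E_{k-1}\exp\Big(\sum_{j=1}^l\frac{t^j}{j!}\varrho^{(j)}(\lambda)\Big)-1
\]
vanishes at zero together with its first $l$ derivatives. It is holomorphic and bounded on a disc whose radius does not depend on $N$, $k$ or the past. So it is $O(|t|^{l+1})$ there. Taking $t=iu$ gives $|\hat\E_{k-1}Z_k-Z_{k-1}|\le C|u|^{l+1}$, and we sum over $k$.
\end{proof}

Put $\psi=D\Psi(m^\lambda)$ and $\varkappa(u)=\sum_k\big(1-|\la e^{iu\psi},\tilde P_k\ra|^2\big)$.

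\begin{lemma}\label{mid}
If $\lambda_0$ is small enough, then for all $l\ge1$ and $u\in\R$,
\[
|\hat\E e^{iuG}|\le C_l(1+|u|)^l(1+\varkappa(u))^{-l/2}.
\]
Moreover there is $u_0>0$ such that $\varkappa(u)\ge cNu^2$ for $|u|\le u_0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Put $\Phi_0(m)=\Psi_c(m)-\Psi_c(m^\lambda)-\la\psi,m-m^\lambda\ra$. Then
\[
G=N\Psi(m^\lambda)+L+R,\qquad L=\sum_k\big(\psi(X_k)-\la\psi,\tilde P_k\ra\big),\qquad R=N\Phi_0(m^N).
\]
The laws $\tilde P_k$ integrate $e^{\kappa w/2}$ uniformly, and $\Phi_0$ and $D\Phi_0$ vanish at $m^\lambda=N^{-1}\sum_k\tilde P_k$. So Proposition~\ref{abstract}(ii) applies to these laws, with $\Phi=\pm c_*\Phi_0$ and $h=0$, for some $c_*>0$ independent of $\lambda$ and $N$. It gives $\tilde\E e^{c_*|R|}\le C$.

Let $C_1=2\|D\Psi_c\|$. We require $6\lambda_0\le c_*$ and $6\lambda_0C_1\le\kappa/2$. Since $d\tilde\P/d\P\propto e^{\lambda L}$, we have
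\begin{equation}\label{dens}
\frac{d\hat\P}{d\tilde\P}=\frac{e^{\lambda R}}{\tilde\E e^{\lambda R}},\qquad\tilde\E e^{\lambda R}\ge c,\qquad\tilde\E\Big(\frac{d\hat\P}{d\tilde\P}\Big)^2\le C .
\end{equation}
It thus suffices to bound $\tilde\E[We^{iuL}]$, where $W=e^{(\lambda+iu)R}$. In the rest of the proof, $L^j$ norms refer to $\tilde\P$.

\medskip\noindent
\emph{Step 2.} We show that $\|\Delta_SW\|_2\le C_l(1+|u|)^lN^{-|S|/2}$ for $|S|\le l$. Let $m^S$ be $m^N$ with $\delta_{X_k}$ replaced by $\tilde P_k$ for $k\in S$. Apply \eqref{tele} to $D\Psi_c(\cdot)(e)$ and use Burkholder's inequality. For every $e\in\sE$ and $j\ge2$, this gives
\begin{equation}\label{grad}
\|D\Psi_c(m^S)(e)-\psi(e)\|_j\le C_jw(e)N^{-1/2}.
\end{equation}
For $\tau\in[0,1]^S$ put
\[
m(\tau)=m^N+\frac1N\sum_{k\in S}\tau_k(\delta_{X_k'}-\delta_{X_k}),\qquad R(\tau)=N\Phi_0(m(\tau)),
\]
and let $\omega=\sum_{k\in S}(w(X_k)+w(X'_k))$. Then $|R(\tau)-R|\le C_1\omega$. For $A\subset S$ with $|A|\ge2$, the mixed derivative in $(\tau_k)_{k\in A}$ satisfies
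\[
|\partial_AR(\tau)|\le C\omega^{|A|}N^{1-|A|}\le C\omega^{|A|}N^{-|A|/2}.
\]
For a single index,
\[
\partial_kR(\tau)=\la D\Psi_c(m^S)-\psi,\delta_{X_k'}-\delta_{X_k}\ra+O(\omega^2/N),
\]
and $m^S$ is independent of $(X_k,X_k')$. By \eqref{grad}, $\sup_\tau|\partial_AR(\tau)|$ is therefore $O(N^{-|A|/2})$ in every $L^j$, for every nonempty $A\subset S$. Now $\Delta_SW$ is the integral of $\partial_Se^{(\lambda+iu)R(\tau)}$ over the cube. Hence
\[
|\Delta_SW|\le C(1+|u|)^l\,e^{\lambda_0|R|}\,e^{\lambda_0C_1\omega}\sum_{\mathfrak p}\prod_{A\in\mathfrak p}\sup_\tau|\partial_AR(\tau)|,
\]
where $\mathfrak p$ runs over the partitions of $S$. Both exponentials are bounded in $L^6$. For the second one we use the independence of the terms of $\omega$, so $\lambda_0$ does not depend on $l$. H\"older's inequality proves the claim.

\medskip\noindent
\emph{Step 3.} Sum \eqref{hoeff} over all $S$ with $|S|\le l$. There are $O(N^j)$ sets of size $j$, so Step 2 gives
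\[
\sum_A(1+|A|)^l\|W_A\|_2^2\le C_l(1+|u|)^{2l}.
\]
The variable $e^{iuL}$ is a product of independent factors of modulus one. With $v_k=1-|\la e^{iu\psi},\tilde P_k\ra|^2$, we thus have
\[
\|(e^{iuL})_A\|_2^2=\prod_{k\in A}v_k\prod_{k\notin A}(1-v_k).
\]
Under these weights, $|A|$ is a sum of independent Bernoulli variables with total mean $\varkappa(u)$. It is below $\varkappa(u)/2$ with probability at most $e^{-\varkappa(u)/8}$. Therefore
\[
\sum_A(1+|A|)^{-l}\|(e^{iuL})_A\|_2^2\le C_l(1+\varkappa(u))^{-l}.
\]
The first assertion follows from the Cauchy--Schwarz inequality.

For the second, note that $v_k\ge u^2\Var_{\tilde P_k}\psi-Cu^4$. By \eqref{ders}, $N^{-1}\sum_k\Var_{\tilde P_k}\psi=\Lambda_N''(0)+O(|\lambda|)$, which is at least $V/4$ when $\lambda_0$ is small.
\end{proof}

\begin{lemma}\label{high}
Assume {\upshape(A4)} and $V_{\rm data}>0$. If $\lambda_0$ is small enough, then $\sup_{|u|\ge u_0}|\hat\E e^{iuG}|\le C_jN^{-j}$ for every $j$.
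\end{lemma}

\begin{proof}
In this proof, $k$ indexes the training steps.

\medskip\noindent
\emph{Step 1.} Equation \eqref{flow} involves $\varpi$ only through integrals of functions that are affine in $y$. Hence $D\Psi(m)(s,x,y)$ is affine in $y$, with a bounded slope $\gamma_m(s,x)$. For the same reason, adding $t$ to $y_k$ has the same effect on $\Psi(m^N)$ as adding $t(\delta_{(s_k,x_k,1)}-\delta_{(s_k,x_k,0)})/N$ to $m^N$. The derivatives of $w$ are bounded. It follows that every derivative of $G$ of positive order in the labels is bounded uniformly in $N$, and that
\[
\partial_{y_k}G=\gamma_{m^N}(s_k,x_k)\quad\text{on }\{\|m^N\|<R_0\}.
\]

Put $\gamma=\gamma_{m^\lambda}$. By Proposition~\ref{psi}(iv), $V_{\rm data}>0$ implies $\int_0^T\E_\pi\gamma_{p_\infty}^2\,ds>0$. By Proposition~\ref{psi}(iii), Lemma~\ref{compare} and the bound $\|m^\lambda-p_N\|\le C|\lambda|$, we get $\int\E_\pi\gamma^2\,d\ell_N\ge c$ for small $\lambda_0$. Since $\gamma$ is bounded, there is $c_0>0$ such that at least $c_0N$ steps $k$ satisfy
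\[
\pi_\X\big(|\gamma(s_k,\cdot)|\ge c_0\big)\ge c_0 .
\]
We call these steps \emph{good}. Note also that the tilted law of each observation has density at least $ce^{-\kappa w}$ with respect to $\pi$.

\medskip\noindent
\emph{Step 2.} Let $u_0\le|u|\le N^{1/4}$. The characteristic function of a law with a density stays away from the unit circle outside any neighborhood of zero. So the function
\[
d(x)=\inf_{|t|\ge c_0u_0}\ \inf_{\zeta\in\mathbb C}\int|e^{ity}-\zeta|^2e^{-\kappa w}q(x,y)\,dy
\]
is positive. A step contributes to $\varkappa(u)$ the variance of $e^{iu\psi}$ under its tilted law. For a good step, this is at least $c\int\mathbf 1_{\{|\gamma(s_k,x)|\ge c_0\}}d(x)\,\pi_\X(dx)$. The integrals of a positive function over the sets of measure at least $c_0$ are bounded below. Hence $\varkappa(u)\ge cN$, and Lemma~\ref{mid} gives the bound $C_lN^{-l/4}$ for every $l$.

\medskip\noindent
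\emph{Step 3.} Let $|u|\ge N^{1/4}$. Fix $l$ and a set $\mathcal G$ of $\lceil N^{1/8}\rceil$ good steps. Call $k\in\mathcal G$ \emph{active} if $|\gamma(s_k,x_k)|\ge c_0$. For $S\subset\mathcal G$ with $|S|=l$, let $\Omega_S$ be the event that $S$ consists of the first $l$ active steps. It does not involve the labels. Let $\vartheta:\R\to[0,1]$ be smooth, equal to zero on $[-c_0/4,c_0/4]$ and to one outside $(-c_0/2,c_0/2)$. Put $\vartheta_S=\prod_{k\in S}\vartheta(\partial_{y_k}G)$.

Under $\tilde\P$, the steps of $\mathcal G$ are active independently, with probabilities bounded below. By \eqref{grad}, applied with the $k$-th observation left out, $(\partial_{y_k}G-\gamma(s_k,x_k))\mathbf 1_{\{\|m^N\|<R_0\}}$ is $O(N^{-1/2})$ in every $L^j(\tilde\P)$. Also $\hat\P(\|m^N\|\ge R_0)\le e^{-N/2}$. By a union bound and \eqref{dens}, the variable $\sum_S\mathbf 1_{\Omega_S}\vartheta_S\in[0,1]$ thus equals one outside an event of $\hat\P$-probability $O(N^{-j})$, for every $j$.

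Fix $S$. In $\E[\mathbf 1_{\Omega_S}\vartheta_Se^{\lambda G}e^{iuG}]$, integrate by parts once in each $y_k$, $k\in S$, using
\[
e^{iuG}=(iu\,\partial_{y_k}G)^{-1}\partial_{y_k}e^{iuG}.
\]
There are no boundary terms, because $q(x,\cdot)$ and its derivative are integrable. Each density is differentiated at most once. So the new integrand is at most
\[
C|u|^{-l}e^{\lambda G}\prod_{k\in S}(q+|\partial_yq|)(x_k,y_k).
\]
Let $G^S$ be the value of $G$ when the atoms of the steps in $S$ are removed from $m^N$. It does not depend on these observations, and $|G-G^S|\le C_1\sum_{k\in S}w(y_k)$. By (A3) and (A4), the integral is at most $C|u|^{-l}\E e^{\lambda G^S}$. The same comparison gives $\E e^{\lambda G^S}\le C\E e^{\lambda G}$. There are $O(N^{l/8})$ sets $S$, so
\[
|\hat\E e^{iuG}|\le C_lN^{l/8}|u|^{-l}+CN^{-j}\le C_lN^{-l/8}+CN^{-j}.
\]
Taking $l=8j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}(ii) and (iii)}$~$

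\medskip\noindent
\emph{Step 1.} Put $Y=(G-Na)/(\varsigma\sqrt N)$. Since $I_N(a)=\lambda a-\Lambda_N(\lambda)$, \eqref{K} gives
\begin{equation}\label{esscher}
\P(G>Na)=e^{-NI_N(a)+B_N(\lambda)+O(1/N)}\,\hat\E\big[e^{-zY}\mathbf 1_{\{Y>0\}}\big].
\end{equation}
Put $c_1=B_N'(\lambda)/(\varsigma\sqrt N)$ and $c_3=\Lambda_N'''(\lambda)/(\varsigma^3\sqrt N)$. Both are $O(N^{-1/2})$. By \eqref{Kj}, the first three cumulants of $Y$ under $\hat\P$ are $c_1$, $1$ and $c_3$, up to $O(1/N)$. By \eqref{K}, the cumulant of order $j\ge4$ is $O(N^{1-j/2})$.

Let $\mathsf n$ be the signed measure with density $1+c_1\mathrm{He}_1+c_3\mathrm{He}_3/6$ with respect to $\mathcal N(0,1)$. Its Fourier transform is $\phi_1(v)=e^{-v^2/2}(1+c_1iv+c_3(iv)^3/6)$. Let $\phi(v)=\hat\E e^{ivY}$. For $|v|\le\varsigma N^{1/4}$, Lemma~\ref{low} with $l=15$ gives
\[
\phi(v)=e^{-v^2/2+\zeta(v)}+O(N^{-7}v^{16}),\qquad\zeta(v)=c_1iv+\frac{c_3(iv)^3}6+O\Big(\frac{|v|+v^4}N\Big).
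\]
On this range the real part of $\zeta$ is bounded, so $|e^\zeta-1-\zeta|\le C|\zeta|^2$. Hence
\[
|\phi(v)-\phi_1(v)|\le CN^{-1}(|v|+v^8)e^{-v^2/2}+CN^{-7}v^{16}.
\]
Put $v_*=u_0\varsigma\sqrt N$ in case (ii) and $v_*=N^{3/2}$ in case (iii). By Lemmas~\ref{mid} and~\ref{high}, $\phi$ is smaller than any power of $1/N$ for $\varsigma N^{1/4}\le|v|\le v_*$. Therefore
\begin{equation}\label{fourier}
\int_{-v_*}^{v_*}|\phi(v)-\phi_1(v)|\,(1+|v|^{-1})\,dv\le C/N .
\end{equation}

\medskip\noindent
\emph{Step 2.} Let $J$ be an interval of length $t$, with or without its endpoints. The Fourier transforms of its Selberg functions are bounded by $\min(t,2/|v|)+2\pi/v_*$, and $\mathsf n$ has a bounded Lebesgue density. By Fourier inversion and \eqref{fourier},
\[
|\hat\P(Y\in J)-\mathsf n(J)|\le C\big(\min(t,1)/N+1/v_*\big).
\]
For $z>0$ we have $e^{-zY}\mathbf 1_{\{Y>0\}}=\int_0^\infty ze^{-zt}\mathbf 1_{\{0<Y\le t\}}\,dt$. For $z=0$ we let $t\to\infty$. In both cases,
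\begin{equation}\label{inv}
\hat\E\big[e^{-zY}\mathbf 1_{\{Y>0\}}\big]=J_0(z)+c_1J_1(z)+\frac{c_3}6J_3(z)+O\Big(\frac1{N(1+z)}+\frac1{v_*}\Big).
\end{equation}
The same holds with $Y\ge0$. The function $J_0(z)$ is comparable to $(1+z)^{-1}$, while $|J_1(z)|+|J_3(z)|\le C(1+z)^{-2}$. Also $z\le C\sqrt N$. Inserting \eqref{inv} into \eqref{esscher} gives \eqref{saddle} for $G/N$ in case (iii). Since $B_N(\lambda)=O(\lambda)$, it gives \eqref{tail} for $G/N$ in case (ii). Finally $I_N(a)\le2\lambda_0C_0\le1/4$, so by \eqref{cut} we may replace $G/N$ with $F_N$.

\medskip\noindent
\emph{Step 3.} It remains to prove \eqref{cramer}. Let $\beta>3/4$, so that $\epsilon_N=\sqrt Nb_N$ tends to zero. By Lemma~\ref{compare}, $|\Lambda_N'(0)-\bar F|\le Cb_N$. For small $c$ we can thus write $a_r=\Lambda_N'(\lambda)=\Lambda'(\lambda')$, with $|\lambda|+|\lambda'|\le C(r+\epsilon_N)/\sqrt N$. These two points realize the suprema that define $I_N(a_r)$ and $I(a_r)$. By Lemma~\ref{compare} again,
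\[
N|I_N(a_r)-I(a_r)|\le C(r+\epsilon_N)\epsilon_N .
\]
If $\lambda<0$, then $r=O(\epsilon_N)$. In this case \eqref{tail} for the lower tail gives $\P(F_N>a_r)=1/2+O(\epsilon_N)$, which is \eqref{cramer}.

Suppose that $\lambda\ge0$. By Taylor's formula, $2NI_N(a_r)=z^2(1+O(\lambda))$ and $2NI(a_r)=r^2(1+O(r/\sqrt N))$. Hence $|z-r|\le C(\epsilon_N+r^2/\sqrt N)$, which is at most $(1+r)/2$ for small $c$. Since $|(\log J_0)'(t)|\le C/(1+t)$, we get
\[
\log\big(J_0(z)/J_0(r)\big)=O(\epsilon_N+r/\sqrt N).
\]
Now $J_0(r)=e^{r^2/2}\P(\mathcal N(0,1)>r)$, so \eqref{cramer} follows from \eqref{tail}. \qed

\subsection{Proof of Proposition~\ref{clt}}
Define $\Psi_c$ with $R_0=2+T\la w,\pi\ra$. By the law of large numbers, $\P(F_N\ne\Psi_c(m^N))\to0$. We use \eqref{tele} twice, with $n_0=p_N$.

Applied to $D\Psi_c(\cdot)(e)$, it shows that $D\Psi_c(n_k)(e)-D\Psi(p_N)(e)$ is $O(w(e)N^{-1/2})$ in $L^1$. This variable is bounded by $Cw(e)$, so its second moment is $O(w(e)^2N^{-1/2})$. Applied to $\Psi_c$, and combined with the orthogonality of martingale increments, it then gives
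\[
\sqrt N\big(\Psi_c(m^N)-\Psi(p_N)\big)=\frac1{\sqrt N}\sum_k\la D\Psi(p_N),\delta_{X_k}-P_k\ra+o(1)\quad\text{in }L^1 .
\]
By Proposition~\ref{psi}(ii) and Lemma~\ref{compare}, we may replace each path $\xi^i$ with $\theta_0^i$, and $D\Psi(p_N)$ with $D\Psi(p_\infty)$. The centered sum changes by $o(1)$ in $L^2$. The new summands are independent and dominated by $Cw$, so Lindeberg's condition holds. The variance of the normalized sum tends to $V$ by Proposition~\ref{psi}(iii) and (iv). Finally, $\sqrt N(\Psi(p_N)-\bar F)=O(\sqrt Nb_N)\to0$. \qed

\section{The input--output functional and the backward equation}\label{s:pde}

This section proves Proposition~\ref{psi}. It uses only (A1).

\subsection{A Volterra equation}
Let $\mathbb B$ be the space of bounded measurable maps $Z:[0,T]\times\Xi\to\R^d$ that are c\`adl\`ag in time, with the supremum norm. For $Z=\Theta-\xi$, equation \eqref{flow} reads $Z=\mathcal T(m,Z)$. The map $\mathcal T:\M\times\mathbb B\to\mathbb B$ is a polynomial of degree two in $m$, and it is smooth by (A1). It is bounded, together with each of its derivatives, when $m$ stays in a bounded set, uniformly in $Z$.

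Let $A$ be $C(1+\|m\|)$ times the time marginal of $w|\varpi|$. For a suitable $C$,
\[
\sup_{\xi}|\mathcal T(m,Z)_t-\mathcal T(m,Z')_t|\le\int_{(0,t]}\ \sup_{r<s,\,\xi}|Z_r-Z'_r|\,A(ds).
\]
The $k$-th iterate of $\mathcal T(m,\cdot)$ therefore has Lipschitz constant at most
\[
A^{\otimes k}\{r_1<\dots<r_k\}\le A((0,T])^k/k! .
\]
This gives existence and uniqueness. The same estimate holds for the powers of $\mathcal K=\partial_Z\mathcal T$. So $(1-\mathcal K)^{-1}=\sum_k\mathcal K^k$ is bounded uniformly for $m$ in bounded sets.

\subsection{Proof of Proposition~\ref{psi}}$~$

\medskip\noindent
\emph{Step 1.} By the implicit function theorem, $m\mapsto Z$ is smooth. Its $j$-th derivative is $(1-\mathcal K)^{-1}$ applied to a finite sum of derivatives of $\mathcal T$, evaluated on the directions and on lower derivatives of $Z$. By induction, it is bounded on bounded sets. In each term, every direction occurs exactly once, either as a measure of integration or inside a lower derivative. By Fubini's theorem, the derivative is thus the integral of its values on Dirac masses. These values are measurable in all their arguments, as limits of Picard iterates and Neumann series. The chain rule gives (i).

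\medskip\noindent
\emph{Step 2.} Put $\mathcal LZ'=\sum_i\partial_ig\int\nabla\varphi_i(\Theta_{t_i})\cdot Z'_{t_i}\,d\rho$. Then
\begin{equation}\label{first}
D\Psi(m)(e)=\mathbf 1_{\{e\in\Xi\}}\sum_i\partial_ig\cdot\varphi_i(\Theta_{t_i}(e))+\mathcal L(1-\mathcal K)^{-1}\Sigma^e,
\end{equation}
where $\Sigma^e=\partial_m\mathcal T(\delta_e)$ is given by
\begin{align*}
\Sigma^\xi_t&=-\alpha\int_{\{s\le t\}}\sigma_*(x,\Theta_{s-}(\xi))\nabla\sigma_*(x,\Theta_{s-}(\cdot))\,d\varpi,\\
\Sigma^{(s,x,y)}_t&=\mathbf 1_{\{t\ge s\}}\mathsf b_s,\qquad\mathsf b_s=\alpha\big(y-\hat y_{s-}(x)\big)\nabla\sigma_*(x,\Theta_{s-}(\cdot)).
\end{align*}
When $m$ is fixed, so is $\hat y$. The first line of \eqref{flow} is then a Volterra equation for the single path $Z(\xi)$, and it depends smoothly on the parameter $\xi$. The argument above shows that $\xi\mapsto Z(\xi)$ has bounded derivatives of every order for the uniform norm. With \eqref{first}, this proves (ii).

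\medskip\noindent
\emph{Step 3.} If $m$ is carried by $\sE_0$, we may replace $\Xi$ with the constant paths in the definition of $\mathbb B$. For $s<s'$ we then have $\|\mathsf b_s-\mathsf b_{s'}\|_\infty\le CwA([s,s'])$. Moreover,
\[
\Sigma^{(s,x,y)}-\Sigma^{(s',x,y)}=\mathbf 1_{[s,s')}\mathsf b_s+\mathbf 1_{[s',T]}(\mathsf b_s-\mathsf b_{s'}),
\]
and $\|\mathcal K(\mathbf 1_{[s,s')}\mathsf b_s)\|_\infty\le CwA([s,s'])$. Write $(1-\mathcal K)^{-1}=1+(1-\mathcal K)^{-1}\mathcal K$ in \eqref{first}. We obtain
\[
|D\Psi(m)(s,x,y)-D\Psi(m)(s',x,y)|\le Cw\big(A([s,s'])+\#\{i:s\le t_i<s'\}\big),
\]
which proves (iii).

\medskip\noindent
\emph{Step 4.} For (iv) we use the duality argument of \cite{source}, written along characteristics. By the chain rule, we may take $\Psi(m)=\la\varphi,\mu_t\ra$. Let $\mathsf X_{s,r}$ be the flow of the field $\mathsf v_s(\theta)=\alpha\E_{\pi_s}[(y-\hat y_s(x))\nabla\sigma_*(x,\theta)]$. A mild solution of \eqref{T} is a function, bounded together with its spatial gradient, such that
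\begin{equation}\label{mild}
\begin{aligned}
f(s,\theta)&=\varphi(\mathsf X_{s,t}\theta)-\alpha\int_s^t\E_{\pi_r}\big[\Gamma_r(x)\sigma_*(x,\mathsf X_{s,r}\theta)\big]\,dr,\\
\Gamma_r(x)&=\la\nabla f(r)\cdot\nabla\sigma_*(x,\cdot),\mu_r\ra .
\end{aligned}
\end{equation}
The $\C^1_b$ norm of the integrand is at most $C\|f(r)\|_{\C_b^1}$, so Picard iteration gives a unique solution. Differentiating \eqref{mild} in $\theta$ shows that $\Pi_s=\nabla f(s,\Theta_s)$ solves
\[
\partial_s\Pi_s=-\nabla\mathsf v_s(\Theta_s)^{\mathsf T}\Pi_s+\alpha\E_{\pi_s}[\Gamma_s(x)\nabla\sigma_*(x,\Theta_s)],\qquad\Pi_t=\nabla\varphi(\Theta_t).
\]

Let $Z'=(1-\mathcal K)^{-1}\Sigma^e$. If $e=\theta\in\R^d$, then $Z'_0=0$ and
\[
\partial_sZ'_s=\nabla\mathsf v_s(\Theta_s)Z'_s-\alpha\E_{\pi_s}\Big[\Big(\int\nabla\sigma_*(x,\Theta_s)\cdot Z'_s\,d\nu+\sigma_*(x,\Theta_s(\theta))\Big)\nabla\sigma_*(x,\Theta_s)\Big].
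\]
Since $\Gamma_s(x)=\int\Pi_s\cdot\nabla\sigma_*(x,\Theta_s)\,d\nu$, we obtain
\[
\frac d{ds}\int\Pi_s\cdot Z'_s\,d\nu=-\alpha\E_{\pi_s}\big[\Gamma_s(x)\sigma_*(x,\Theta_s(\theta))\big].
\]
By \eqref{first} and \eqref{mild}, $D\Psi(m)(\theta)=f(0,\theta)$.

If $e=(s,x,y)$, then $Z'$ vanishes before time $s$ and equals $\mathsf b_s$ at time $s$. Afterwards it solves the same equation without the term $\sigma_*(x,\Theta_\cdot(\theta))$. For $s\le t$, the quantity $\int\Pi\cdot Z'\,d\nu$ is thus constant on $[s,t]$. Hence
\[
D\Psi(m)(s,x,y)=\int\Pi_s\cdot\mathsf b_s\,d\nu=\alpha Q_s[f(s)].
\]
For $s>t$ both sides vanish. This proves (iv). \qed

\section{A one-dimensional example}\label{s:example}

Let $d=1$, $\alpha=1$, $\mu_0=\delta_0$ and $\sigma_*(x,\theta)=\tanh\theta$. Let $y$ be symmetric with variance one. Take $F_N=\la\varphi,\mu_T^N\ra$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Then $\bar\mu_s=\delta_0$, $\bar F=0$, and
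\[
f(s,\theta)=\varphi(\theta)-(1-e^{s-T})\tanh\theta,\qquad Q_s[f(s)]=ye^{s-T},\qquad V=\frac{1-e^{-2T}}2 .
\]

\subsection{The range of the Gaussian approximation}
Let $y$ be Gaussian, $\varphi''(0)=1$ and $\beta>3/4$. We compute $\Lambda'''(0)$ from \eqref{ders}. The first term is an integral of third cumulants, and it vanishes by symmetry. For the input $p_\infty+\tau\dot m$, equation \eqref{flow} becomes
\[
\partial_s\Theta_s=(\tau e^{s-T}-\tanh\Theta_s)\tanh'\Theta_s,\qquad\Theta_0=0 .
\]
So $\Theta_T$ is an odd function of $\tau$, with derivative $V$ at zero. Hence $\Lambda'''(0)=3V^2$. For the input $p_N$, symmetry gives $\Theta=\xi$. Therefore $\Lambda_N'(0)=\E\varphi(\xi^1_T)=\frac T2N^{1-2\beta}(1+o(1))$.

Let $r=t\min(N^{1/6},N^{2\beta-3/2})$ with $t>0$ fixed. By Lemma~\ref{compare} and \eqref{landau} with $k=8$, we have $\Lambda_N''(0)-V=O(b_N^{3/4})=o(r^{-2})$. Expanding $I_N$ to third order at $\Lambda_N'(0)$ in \eqref{tail} gives
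\[
\log\frac{\P(F_N>r\sqrt{V/N})}{\P(\mathcal N(0,1)>r)}=\frac{\sqrt V\,r^3}{2\sqrt N}+\frac{T\,rN^{3/2-2\beta}}{2\sqrt V}+o(1).
\]
The right-hand side has a positive limit. Thus, for every $\beta>3/4$, the Gaussian law with variance \eqref{V} underestimates the tail by a constant factor at the edge of the range \eqref{range}.

\subsection{The exponential moment}
Now let $\beta=\infty$ and $\varphi=\tanh$, and suppose that $y$ has no exponential moment. All the neurons coincide. Their final value tends to zero in probability by Proposition~\ref{clt}, and so does the last increment. Hence their value before the last step lies in $[-1/4,1/4]$ with probability at least $1/2$. On this event, a last label larger than $N$ moves them above $1/2$. For $0<a<\tanh(1/2)$ and large $N$, it follows that $\P(F_N>a)\ge\P(y>N)/2$. Therefore
\[
\limsup_{N\to\infty}\frac1N\log\P(F_N>a)=0 .
\]
The exponential decay given by Theorem~\ref{main} thus fails for every such label distribution.

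\end{document}
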